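# Bandits with Budgets: A Short Proof of the Regret Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Combes, Jiang and Srikant showed that the index policy B-KL-UCB has logarithmic regret when each arm has its own non-decreasing budget. They also showed that it is asymptotically optimal for cost-per-impression budgets and, under a separation assumption, for cost-per-click budgets. We give a short, self-contained proof of these results, including the finite-time bounds. One deterministic inequality yields the optimality of the greedy policy and, together with the usual KL-UCB count, all three upper bounds. One change of measure yields both lower bounds. We also show that the published cost-per-click regret lower bound is false without the separation assumption. The optimality theorem is not affected.

**Keywords:** multi-armed bandits; budgets; KL-UCB; asymptotic optimality

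## 1. INTRODUCTION

In a stochastic multi-armed bandit, a learner repeatedly chooses among arms with unknown mean rewards. Lai and Robbins [6] determined the least regret that a uniformly good learner can have as the horizon $T$ grows, and KL-UCB [3] attains it for Bernoulli rewards. When arms are advertisements, each one also has a budget. Availability then depends on earlier decisions, so the learner and the oracle may face different choices in the same round.

Combes, Jiang and Srikant [1] analysed B-KL-UCB, which plays the available arm of largest KL-UCB index. They treated budgets on impressions (CPI), budgets on clicks (CPC), and general non-decreasing budgets. Their main result consists of three upper bounds and two lower bounds, whose theorem numbers we keep.

Their proof has a separate argument for each theorem. It uses an inductive majorization lemma, a second confidence-bound analysis showing that the best arms are exhausted with high probability, and a three-case regret computation for CPC budgets. We show that none of these steps is needed.

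### Our contribution

(a) We bound the regret of any policy, on every sample path and for general budgets, by a quantity that involves only that policy's own run (Lemma 8.1). The proof looks at the last round in which the best $j$ arms were all unavailable.

(b) We deduce Theorems 5.1–5.3 of [1] in full, with explicit universal constants. For CPI and CPC budgets the leading term depends only on the best arm still available at time $T$. Markov's inequality, applied to the general-budget bound, locates this arm. This replaces both the second confidence-bound analysis and the case distinction.

(c) We prove the CPI and CPC lower bounds together. One clause of [1, Theorem 4.2] cannot be proved as stated: without separation, B-KL-UCB itself can have half the claimed minimal regret (Proposition 2).

We use no result from the bandit literature. The tools are the inequalities of Markov, Chebyshev, Hoeffding and Doob, the law of large numbers and, for the counterexample only, the central limit theorem.

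### Related Work

Per-arm budgets were studied by Slivkins [8] and by Jiang and Srikant [4], and these models were generalized in [1]. The closest precursor of Lemma 8.1 is the coupling lemma of [8]. For constant budgets it already bounds the regret by the gaps to the best arm that the learner does not exhaust. That arm is then eliminated from the bound, and sharp constants are not sought. Our additions are the extension to time-varying budgets and the use of that extension to locate the arm.

Comparing the plays of the best $j$ arms on a common sample path is the idea behind the majorization in [1]. Decomposing regret into consecutive gaps is familiar from sleeping bandits [5], and looking back to the last empty time is the busy-period device of queueing theory. Lemma 8.2 is the count of Garivier and Cappé [3], also used in [1, Lemma 10.3], stated here pathwise. Lemma A.1 and its proof by peeling are from [3]. The change of measure is that of [6].

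Related models include knapsack constraints, for which Flajolet and Jaillet [2] give logarithmic bounds, and multiple plays under a per-round budget, for which Luedtke, Kaufmann and Chambaz [7] obtain sharp constants. The latter also use the Lai–Robbins bound in its in-probability form, as we do.

Sections 2 and 3 set up the problem, Sections 4 and 5 state the bounds, and Section 6 concludes. The proofs are in Section 8 and the appendix.

## 2. THE MODEL

There are $K\ge2$ arms with means $1\ge\mu_1>\dots>\mu_K\ge0$, and a horizon $T\ge3$. The $i$-th play of arm $k$ returns $X_k(i)$. These variables are independent, and $X_k(i)$ is Bernoulli with mean $\mu_k$. The array $X$ is the *sample path*, and $S_k(t)=\sum_{i\le t}X_k(i)$.

Let $k(n)$ be the arm played in round $n$, and let $t_k(n)$ count the plays of $k$ in rounds $1,\dots,n$. Each arm has a budget $c_k(n)\in\{0,1,\dots,\infty\}$, and $k(n)$ must belong to
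$$A(n)=\{k:\ t_k(n-1)<c_k(n)\}.$$
The three budget models are:

- **CPI:** $c_k(n)=\tau_k:=\lceil Tc_k\rceil$.
- **CPC:** $c_k(n)=\tau_k:=\min\{t:S_k(t)\ge Tc_k\}$, with $\min\emptyset=\infty$.
- **General:** $c_k(n)$ is non-decreasing in $n$ and may depend on the sample path.

The constants $c_k$ are positive. Arms with zero budget can never be played and are discarded, as the proofs in [1] tacitly assume. To keep $A(n)$ non-empty, we add an idle arm $K+1$ with $\mu_{K+1}=0$ and infinite budget.

A policy chooses $k(n)$ from the rewards and available sets seen so far, possibly with independent randomization. Let $\pi^\star$ maximize $\sum_k\mu_k\mathbb E[t_k(T)]$ with knowledge of $\mu$. Running $\pi$ and $\pi^\star$ on the same sample path, set
$$r(T)=\sum_{n=1}^T\big(\mu_{k^{\pi^\star}(n)}-\mu_{k^\pi(n)}\big),\qquad R^\pi(T)=\mathbb E[r(T)].$$
A policy is *uniformly good* if $R^\pi(T)=O(\log T)$ on every instance.

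## 3. PRELIMINARY RESULTS

### 3.1 Some notations

Let $I(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. On $\{p\le q\}$ it is non-increasing in $p$ and non-decreasing in $q$. Put $g_j=\mu_j-\mu_{j+1}\ge0$ for $j\le K$, and $\Delta=\min_{j<K}g_j$. Then
$$\mu_k=\sum_{j=1}^K g_j\mathbf 1\{k\le j\}.\tag{1}$$
For $0\le\epsilon<\Delta$ define
$$\delta_j^\epsilon=\sum_{j<k\le K}\frac{\mu_j-\mu_k}{I(\mu_k+\epsilon,\mu_j)},\qquad\delta_j=\delta_j^0,$$
where empty sums and $1/\infty$ are zero. As $\epsilon\downarrow0$, $\delta_j^\epsilon$ decreases to $\delta_j$.

Let $d_k=c_k$ in the CPI case and $d_k=c_k/\mu_k$ in the CPC case. Write
$$L_j=\sum_{k\le j}\tau_k,\qquad D_j=\sum_{k\le j}d_k,\qquad k^\star=\min\{j:D_j\ge1\},\qquad\gamma=\frac{1-D_{k^\star-1}}2>0.$$
As in [1], statements involving $k^\star$ presuppose $D_K\ge1$. The *separation assumption* is $D_{k^\star}>1$. Constants in $O(\cdot)$ may depend on $c$ and $\mu$, but not on $T$ or $\epsilon$.

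Each $\tau_k$ is at least $Tc_k$, and is either deterministic or a sum of $\lceil Tc_k\rceil$ independent geometric variables of mean $1/\mu_k$. So it has mean $Td_k+O(1)$ and variance $O(T)$, unless $\tau_k=d_k=\infty$. Chebyshev's inequality gives
$$\mathbb P[L_{k^\star-1}>(1-\gamma)T]=O(1/T),\qquad \mathbb P[L_j<T]=O(1/T)\ \text{ if }D_j>1.\tag{2}$$
In the CPI case, $L_{k^\star}\ge T$ always.

### 3.2 Optimal policy

**PROPOSITION 1.** *For general budgets, the greedy policy $k(n)=\min A(n)$ maximizes $\sum_n\mu_{k(n)}$ on every sample path.*

We therefore take $\pi^\star$ to be greedy, so that $r(T)\ge0$.

## 4. REGRET LOWER BOUNDS

**THEOREM 4.1.** *In the CPI case, every uniformly good policy satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[t_k(T)]}{\log T}\ge\frac1{I(\mu_k,\mu_{k^\star})}\qquad(k^\star<k\le K),\tag{3}$$
$$\liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}\ge\delta_{k^\star}.\tag{4}$$

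**THEOREM 4.2.** *In the CPC case, every uniformly good policy satisfies (3). If $D_{k^\star}>1$, it also satisfies (4).*

In [1], inequality (4) is asserted for $D_{k^\star}=1$ as well. Proposition 2 refutes that case. Asymptotic optimality for CPC budgets is claimed in [1] only under separation.

## 5. REGRET UPPER BOUNDS

Let $f(n)=\log n+3\log\log n$ for $n\ge3$. For $k\le K$ and $t=t_k(n-1)\ge1$, put $\hat\mu_k(n)=S_k(t)/t$ and
$$b_k(n)=\max\{q\in[\hat\mu_k(n),1]:\ t\,I(\hat\mu_k(n),q)\le f(n)\}.$$
An unplayed arm has index $1$. B-KL-UCB plays an available arm $k\le K$ of largest index, and idles only when there is none. Ties, and the choice among available arms in rounds 1 and 2, are resolved arbitrarily.

Throughout this section $\pi$ is B-KL-UCB and $0<\epsilon<\Delta$.

### 5.1 General budgets

**THEOREM 5.1.** *For general budgets,*
$$R^\pi(T)\le f(T)\sum_{k=2}^K\frac{\mu_1-\mu_k}{I(\mu_k+\epsilon,\mu_{k-1})}+11K(\log\log T+\epsilon^{-2}).$$

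### 5.2 CPI case

**THEOREM 5.2.** *(i) There is $C_0(c,\mu)$, independent of $T$ and $\epsilon$, such that*
$$R^\pi(T)\le f(T)\,\delta^\epsilon_{k^\star}+44K(\log\log T+\epsilon^{-2})+C_0(c,\mu).$$
*(ii) Hence $\limsup_T R^\pi(T)/\log T\le\delta_{k^\star}$, which matches (4).*

### 5.3 CPC case

**THEOREM 5.3.** *(i) There are $\alpha(T)\in[0,1]$, independent of $\epsilon$, and $C_1(c,\mu)$, independent of $T$ and $\epsilon$, such that*
$$R^\pi(T)\le f(T)\big[\alpha(T)\delta^\epsilon_{k^\star}+(1-\alpha(T))\delta^\epsilon_{k^\star+1}\big]+44K(\log\log T+\epsilon^{-2})+C_1(c,\mu).$$
*(ii) Hence $\limsup_T R^\pi(T)/\log T\le\max(\delta_{k^\star},\delta_{k^\star+1})$.*

*(iii) If $D_{k^\star}>1$, then $\alpha(T)\to1$ and $\limsup_T R^\pi(T)/\log T\le\delta_{k^\star}$, which matches (4).*

The next result is not used in the proofs of the theorems.

**PROPOSITION 2.** *Take CPC budgets with $K=2$, $\mu=(\frac12,\frac14)$ and $c=(\frac12,1)$, so that $k^\star=1$ and $D_1=1$. The uniformly good policy B-KL-UCB satisfies $R^\pi(T)/\log T\to\delta_1/2<\delta_1$.*

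## 6. CONCLUSION

The upper bounds for B-KL-UCB follow from one deterministic comparison and the ordinary analysis of KL-UCB. For constant budgets, the leading coefficient is governed by the best arm still available in the last round. The separation assumption ensures that this arm is $k^\star$ with probability tending to one. Without it the arm can remain random, which is why the regret lower bound needs the assumption too.

## 7. REFERENCES

[1] R. Combes, C. Jiang, and R. Srikant. Bandits with budgets: Regret lower bounds and optimal algorithms. In *Proc. of ACM SIGMETRICS*, 2015.

[2] A. Flajolet and P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.

[3] A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *Proc. of COLT*, 2011.

[4] C. Jiang and R. Srikant. Bandits with budgets. In *Proc. of CDC*, 2013.

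[5] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. In *Proc. of COLT*, 2008.

[6] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

[7] A. Luedtke, E. Kaufmann, and A. Chambaz. Asymptotically optimal algorithms for budgeted multiple play bandits. arXiv:1606.09388, 2016.

[8] A. Slivkins. Dynamic ad allocation: Bandits with budgets. arXiv:1306.0155, 2013.

## 8. PROOFS

### 8.1 Comparison lemma

For a run $k(1),\dots,k(T)$ of any policy, define
$$a(n)=\min A(n),\qquad m(n)=\max_{n\le n'\le T}a(n'),\qquad \rho=\sum_{n=1}^T\big(\mu_{m(n)}-\mu_{k(n)}\big)^+.$$
Thus, from round $n$ onwards, some arm of mean at least $\mu_{m(n)}$ is always available.

**LEMMA 8.1.** *For general budgets, every other run $k'(\cdot)$ on the same sample path satisfies $\sum_n(\mu_{k'(n)}-\mu_{k(n)})\le\rho$. In particular, $R^\pi(T)\le\mathbb E[\rho]$.*

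*Proof.* Fix $j\le K$. Let $n_0\le T$ be the last round with $a(n_0)>j$, or $0$ if there is none. Then $n>n_0$ if and only if $m(n)\le j$.

If $n_0\ge1$, the run $k$ has used up the budgets $c_1(n_0),\dots,c_j(n_0)$ by round $n_0$. So in rounds $1,\dots,n_0$ it plays the arms $1,\dots,j$ at least as often as $k'$ does. Afterwards, $k'$ can gain on this count only in rounds with $k(n)>j$. Therefore
$$\#\{n:k'(n)\le j\}-\#\{n:k(n)\le j\}\le\#\{n:m(n)\le j<k(n)\}.$$
Multiply by $g_j$, sum over $j$, and apply (1) to both sides. □

### 8.2 Proof of Proposition 1

The greedy run has $k(n)=a(n)\le m(n)$, so $\rho=0$. Apply Lemma 8.1. □

### 8.3 Proof of Theorems 4.1 and 4.2

With constant budgets, the greedy policy plays the arms $1,\dots,j$ a total of $\min(T,L_j)$ times. By (1),
$$r(T)=\sum_{j=1}^Kg_j\Big[\min(T,L_j)-\sum_{i\le j}t_i(T)\Big],\tag{5}$$
and every bracket is non-negative.

Assume $\mu_{k^\star}<1$, since otherwise the claimed bounds are zero. Fix $k^\star<k\le K$, $\eta\in(0,\frac12)$ and $\lambda\in(\mu_{k^\star},\mu_{k^\star-1})$, where $\mu_0=1$. Put
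$$s=\Big\lfloor\frac{(1-2\eta)\log T}{I(\mu_k,\lambda)}\Big\rfloor,\qquad \mathcal B=\{t_k(T)\le s,\ L_{k^\star-1}\le(1-\gamma)T\}.$$

Let $\mathbb P'$ be the law of the instance in which $\mu_k$ is replaced by $\lambda$. Its best $k^\star$ arms are $1,\dots,k^\star-1$ and $k$. Apply (5) to that instance and keep only the term $j=k^\star$. On $\mathcal B$, its sample path regret is at least
$$(\lambda-\mu_{k^\star})\big[\min(T-L_{k^\star-1},\tau_k)-t_k(T)\big]\ge(\lambda-\mu_{k^\star})\big[\min(\gamma,c_k)T-s\big].$$
Since the policy is uniformly good, $T\,\mathbb P'[\mathcal B]/\log T$ is bounded.

The event $\mathcal B$ does not depend on $X_k(i)$ for $i>s$. Indeed, availability is determined by observed rewards, so the decision to play $k$ for the $(s+1)$-th time precedes any use of these variables. Let $\Lambda$ be the likelihood ratio of $X_k(1),\dots,X_k(s)$ under $\mu_k$ against $\lambda$. Then
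$$\mathbb P[\mathcal B]\le\mathbb P[\Lambda>T^{1-\eta}]+T^{1-\eta}\,\mathbb P'[\mathcal B]\longrightarrow0,$$
because $\log\Lambda/\log T\to1-2\eta$ in $\mathbb P$-probability, by the law of large numbers.

With (2), this gives $\mathbb P[t_k(T)>s]\to1$. Letting $\eta\downarrow0$ and $\lambda\downarrow\mu_{k^\star}$, we obtain for any events $\mathcal E_T$
$$\liminf_T\frac{\mathbb E[t_k(T)\mathbf 1\{\mathcal E_T\}]}{\log T}\ge\frac{\liminf_T\mathbb P[\mathcal E_T]}{I(\mu_k,\mu_{k^\star})}.$$
The sure event gives (3). On $\mathcal E_T=\{L_{k^\star}\ge T\}$, the terms $j\ge k^\star$ of (5) give $r(T)\ge\sum_{k^\star<k\le K}(\mu_{k^\star}-\mu_k)t_k(T)$. As $r(T)\ge0$ everywhere,
$$\liminf_T\frac{R^\pi(T)}{\log T}\ge\delta_{k^\star}\liminf_T\mathbb P[L_{k^\star}\ge T].\tag{6}$$
The last factor is $1$ in the CPI case and, by (2), in the separated CPC case. □

### 8.4 Upper bounds: an intermediate result

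From now on the policy is B-KL-UCB. Call round $n$ *bad* if any of the following holds, and *good* otherwise:

- (a) $n\le2$;
- (b) $n\ge3$ and $b_j(n)<\mu_j$ for some $j\le K$;
- (c) an arm $k\le K$ is played, either for the first time or with $\hat\mu_k(n)>\mu_k+\epsilon$.

Let $W_\epsilon$ be the number of bad rounds up to $T$.

**LEMMA 8.2.** *Take general budgets and $0<\epsilon<\Delta$.*

*(i) On every sample path and for all $j<k\le K$, at most $f(T)/I(\mu_k+\epsilon,\mu_j)$ good rounds have $k(n)=k$ and $a(n)\le j$.*

*(ii) $\mathbb E[W_\epsilon]\le11K(\log\log T+\epsilon^{-2})$.*

*Proof.* (i) In such a round,
$$b_k(n)\ge b_{a(n)}(n)\ge\mu_j>\mu_k+\epsilon\ge\hat\mu_k(n).$$
By the monotonicity of $I$, the positive integer $t=t_k(n-1)$ satisfies
$$t\,I(\mu_k+\epsilon,\mu_j)\le t\,I(\hat\mu_k(n),b_k(n))\le f(T).$$
Different plays of $k$ have different values of $t$.

(ii) If $b_j(n)<\mu_j$, then some $1\le t<n$ has $S_j(t)/t<\mu_j$ and $t\,I(S_j(t)/t,\mu_j)>f(n)$. For $n\ge3$ we have $1<f(n)\le3\log n$. By Lemma A.1, the probability of this event is at most
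$$\lceil f(n)\log n\rceil\, e^{1-f(n)}\le\frac{4e}{n\log n}.$$
Summing over $j$ and $3\le n\le T$, type (b) contributes at most $K(11\log\log T+4)$ to $\mathbb E[W_\epsilon]$.

Each arm is played at most once with any given number $t$ of previous plays, and Hoeffding's inequality gives $\mathbb P[S_k(t)/t>\mu_k+\epsilon]\le e^{-2t\epsilon^2}$. So type (c) contributes at most $K\sum_{t\ge0}e^{-2t\epsilon^2}\le K(1+\epsilon^{-2}/2)$. Add $2$ for type (a) and use $\epsilon<1$. □

### 8.5 Proof of Theorem 5.1

A bad round adds at most $1$ to $\rho$. An idle round adds nothing, since then $a(n)=m(n)=K+1$. A good round with $k(n)=k\le K$ adds at most $\mu_1-\mu_k$, and adds nothing unless $a(n)\le m(n)\le k-1$. By Lemma 8.2(i),
$$\rho\le f(T)\sum_{k=2}^K\frac{\mu_1-\mu_k}{I(\mu_k+\epsilon,\mu_{k-1})}+W_\epsilon.\tag{7}$$
Take expectations and apply Lemmas 8.1 and 8.2(ii). □

### 8.6 Proof of Theorems 5.2 and 5.3

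With constant budgets the sets $A(n)$ shrink, so $m(n)=m:=a(T)$ for all $n$. Lemma 8.2(i) holds pathwise, so we may use it with $j=m$. With $\epsilon/2$ in place of $\epsilon$, it gives $\rho\le f(T)\delta_m^{\epsilon/2}+W_{\epsilon/2}$. Hence
$$R^\pi(T)\le f(T)\,\mathbb E\big[\delta_m^{\epsilon/2}\big]+44K(\log\log T+\epsilon^{-2}).\tag{8}$$

It remains to locate $m$. Let $N$ count the rounds with $k(n)>m$. None of them is idle, so each adds at least $\Delta$ to $\rho$. Thus (7), with $\epsilon=\Delta/2$, gives $\mathbb E[N]=O(\log T)$. The arms $1,\dots,m-1$ are exhausted before round $T$, and the arms $1,\dots,m$ are played at most $L_m$ times, so
$$L_{m-1}<T\le L_m+N.\tag{9}$$
By (9), (2) and Markov's inequality,
$$\mathbb P[m<k^\star]\le\mathbb P[L_{k^\star-1}>(1-\gamma)T]+\mathbb P[N\ge\gamma T]=O(T^{-1}\log T).$$
The event $m>k^\star+1$ requires $k^\star<K$ and $L_{k^\star+1}<T$. It has probability $O(1/T)$ by (2), since $D_{k^\star+1}>1$.

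Set $\alpha(T)=\mathbb P[m\ne k^\star+1]$. Since $\delta_j^{\epsilon/2}\le\min(\delta_j^\epsilon,\delta_j^{\Delta/2})$,
$$\mathbb E\big[\delta_m^{\epsilon/2}\big]\le\alpha(T)\delta_{k^\star}^\epsilon+(1-\alpha(T))\delta_{k^\star+1}^\epsilon+O(T^{-1}\log T)\max_j\delta_j^{\Delta/2}.$$
The last term, multiplied by $f(T)$, is bounded uniformly in $T$ and $\epsilon$. Substituting in (8) proves the inequality of Theorem 5.3(i) for both budget models.

Finally, (9) gives $1-\alpha(T)\le\mathbb P[L_{k^\star}<T]$. This is zero in the CPI case, which proves Theorem 5.2(i). It is $O(1/T)$ in the separated CPC case. The asymptotic statements follow on dividing by $\log T$, letting $T\to\infty$, and then letting $\epsilon\downarrow0$. □

### 8.7 Proof of Proposition 2

Here $L_1$ is a sum of $\lceil T/2\rceil$ independent geometric variables with mean $2$ and variance $2$. So $(L_1-T)/\sqrt T$ converges in law to a standard normal variable, and $\mathbb P[L_1\ge T]\to\frac12$. B-KL-UCB is uniformly good by Theorem 5.1, so (6) gives $\liminf_T R^\pi(T)/\log T\ge\delta_1/2$.

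Since $\mathbb E[N]=O(\log T)$, we have $N/\sqrt T\to0$ in probability. By (9),
$$\mathbb P[m=1]\le\mathbb P[L_1+N\ge T]\longrightarrow\tfrac12.$$
Moreover $\delta_m^{\epsilon/2}=0$ for $m\ge2$. So (8) gives $\limsup_T R^\pi(T)/\log T\le\delta_1^{\epsilon/2}/2$. Let $\epsilon\downarrow0$, and note that $\delta_1>0$. □

## APPENDIX

## A. CONCENTRATION INEQUALITY

For completeness we prove the deviation bound of [3].

**LEMMA A.1.** *Let $p_t$ be the average of the first $t$ terms of an i.i.d. Bernoulli sequence with mean $\mu$. For $x>1$ and $n\ge2$,*
$$\mathbb P\big[\exists\,1\le t<n:\ p_t<\mu,\ t\,I(p_t,\mu)>x\big]\le\lceil x\log n\rceil\,e^{1-x}.$$

*Proof.* Assume $0<\mu<1$, since otherwise $p_t=\mu$ almost surely. Cover $[1,n)$ by $\lceil x\log n\rceil$ intervals of the form $[u,ue^{1/x})$, and fix one of them. If the event occurs at some $t$ in this interval, then
$$I(p_t,\mu)>xe^{-1/x}/u\ge(x-1)/u.$$
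Either this is impossible for $p_t<\mu$, or there is a deterministic $q\in(0,\mu)$ with $I(q,\mu)=(x-1)/u$, and the event forces $p_t<q$.

In the second case, consider
$$Z_t=\exp\Big(t\Big[p_t\log\frac q\mu+(1-p_t)\log\frac{1-q}{1-\mu}\Big]\Big).$$
It is a product of i.i.d. positive factors of mean one, hence a martingale. The bracket decreases in $p_t$ and equals $I(q,\mu)$ at $p_t=q$. So the event forces $Z_t\ge e^{uI(q,\mu)}=e^{x-1}$. By Doob's maximal inequality, $\mathbb P[\exists t:Z_t\ge e^{x-1}]\le e^{1-x}$. Sum over the intervals. □
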